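\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\def\tr{\mathrm{tr}}
\def\W{\mathcal{W}}
\def\Fb{\overline F}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\def\qed{\hfill$\Box$}
\begin{document}

\title{The Exact Covariance-Free Critical Value\\ of the Random Projection T-Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random projection T-test (RAPTT) compares two high-dimensional normal means by averaging the p-values of Hotelling tests on projected data. Its calibration rested on the claim that the null distribution of this average is free of the covariance matrix, and that claim was recently disproved. We determine the critical value that is correct for all covariance matrices at once. For every level $\alpha\le0.05$, and every projected dimension up to half the degrees of freedom, it is $\alpha$ itself. The test that rejects when the average is below $\alpha$ has size exactly $\alpha$, for all sample sizes and dimensions, and for any number and any distribution of projections. Thus the factor two that is needed to average general p-values can be dropped, and no resampling is required. We also show that calibration at a single covariance matrix always gives a size above $\alpha$, and we prove consistency with no restriction on the number of projections.
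\end{abstract}

\section{Introduction}\label{s1}

Tests for multivariate means are often needed when the variables outnumber the observations. Suppose that the rows of ${\bf X}_{n_1\times p}$ and ${\bf Y}_{n_2\times p}$ are independent samples from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, where $\Sigma>0$ is unknown. We wish to test
\[
{\bf H_0}:\mu_1=\mu_2\qquad\mbox{versus}\qquad{\bf H_1}:\mu_1\ne\mu_2 .
\]
Write $\overline X$ and $\overline Y$ for the sample means, $S$ for the pooled covariance matrix, and $n=n_1+n_2-2$. Hotelling's test needs $S^{-1}$, which does not exist for $p>n$.

\citet{BS} and \citet{CQ} avoided the inverse and obtained asymptotic tests. \citet{LJW} applied Hotelling's test after a random projection to $k<n$ dimensions. \citet{SLR}, referred to here as SLR, proposed RAPTT, which rejects when the average $\bar\theta$ of the p-values from $m$ projections is small. Their Theorem~1 shows that the test with $m=1$ is exact. Their Theorem~2 asserts that the null distribution of $\bar\theta$, as $m\to\infty$, does not depend on $\Sigma$, so that one simulated cutoff serves for all $\Sigma$.

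\citet{S26} disproved this assertion by a counterexample with $k=1$, leaving open the case $k\ge2$ and the direction of the error in size. That paper replaces the fixed cutoff by a permutation calibration, as \citet{Thulin} did for random subspaces, and proves consistency for fixed $m$. \citet{OPXQ} retain a fixed cutoff by using the Cauchy combination of \citet{LX}. Their guarantee is a tail approximation, for fixed $m$ and bounded eigenvalues of $\Sigma$, as the level tends to zero and $p\to\infty$.

The question that SLR set out to answer therefore remains: which cutoff for $\bar\theta$ gives size $\alpha$ when $\Sigma$ is unknown? The best answer that we know of is the conservative value $\alpha/2$, valid for an average of any p-values \citep{Ru,VW}. The factor two cannot be reduced in general, even for exchangeable p-values \citep{CK}.

In this paper we show that the answer is $\alpha$. If $\alpha\le0.05$ and $k\le(n+1)/2$, then
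\begin{equation}\label{main}
\sup_{\Sigma>0}P\left[\bar\theta<\alpha\mid{\bf H_0}\right]=\alpha
\end{equation}
for all $n_1$, $n_2$ and $p$, all $1\le m\le\infty$, and every distribution of the projections. No larger cutoff has level $\alpha$. This extends the size statement in Theorem~1 of SLR from one projection to any number, and it provides the covariance-free calibration that their Theorem~2 was meant to give.

The proof rests on an inequality for averages of beta tail probabilities on a sphere. Its linear part adapts the majorization method of \citet{BDHP} and \citet{SB} for Gaussian quadratic forms; see also \citet{Bak} for ratios of forms and \citet{Hall} for a recent account. The main difficulty is that a p-value is not a convex function of its statistic, so the linear part does not suffice for large $k$. We treat that case by Stein's method, with the beta Stein equation \citep{Do} and integration by parts on the sphere, as in \citet{Me}. Tail comparisons through the Stein equation appear in \citet{Vi}.

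Section~\ref{s2} gives the geometric form of the projected tests and the inequality on the sphere. Section~\ref{s3} establishes the size and consistency of RAPTT. Section~\ref{s4} discusses the conditions, Section~\ref{s5} returns to the data example of SLR, and Section~\ref{s6} concludes. All proofs are in the Appendix.

\section{Averages of Random-Projection Hotelling Tests}\label{s2}

Throughout, $1\le k<n$, $k\le p$ and $N=n+1$. We need only one assumption on the projections.

\head{Assumption 1.} {\em The $p\times k$ random matrices $\mathbb R_1,\mathbb R_2,\ldots$ have rank $k$ and are jointly independent of $({\bf X},{\bf Y})$. If $m=\infty$, they are also independent and identically distributed.}

\medskip
Let $f$, $F$ and $\Fb=1-F$ be the density, distribution function and tail function of the $\mathrm{Beta}(k/2,(N-k)/2)$ law. The $i$th projected statistic and its usual $F$-test p-value are
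\[
T_i^2=\frac{n_1n_2}{n_1+n_2}(\overline X-\overline Y)'\mathbb R_i(\mathbb R_i'S\mathbb R_i)^{-1}\mathbb R_i'(\overline X-\overline Y),
\qquad \theta_i=\Fb\left(\frac{T_i^2}{n+T_i^2}\right).
\]
Put $\bar\theta=m^{-1}\sum_{i=1}^m\theta_i$. For $m=\infty$, let $\bar\theta$ be the almost sure limit $E[\theta_1\mid{\bf X},{\bf Y}]$.

For a probability measure $\W$ on the set of $N\times N$ orthogonal projections of rank $k$, and a unit vector $u$ with $N$ coordinates, define
\[
\Theta_\W(u)=\int\Fb(u'Pu)\,d\W(P).
\]
The following reduction is the one that underlies spherical and rotation tests \citep{La,Lang}.

\head{Lemma 1.} {\em Under Assumption~1 there is a random measure $\W$ such that $\bar\theta=\Theta_\W(e_1)$, where $e_1$ is the first coordinate vector. Under ${\bf H_0}$, $\bar\theta$ is distributed as $\Theta_\W(u)$, where $u$ is uniform on the unit sphere and independent of $\W$.}

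\medskip
The matrix $\Sigma$ affects the null distribution only through $\W$. The next theorem identifies the least favorable $\W$.

\head{Theorem 1.} {\em Let $1\le k\le N-2$ and $0<\alpha<1$, and define $t$ by $\Fb(t)=\alpha$. Suppose that one of the following holds:
\begin{enumerate}[(i)]
\item $k\le N/2$ and $\alpha\le0.05$;
\item $tf(t)\le1-\alpha$ and $t\ge t_0$, where $t_0=\{k+4k/(k+1)\}/(N+2)$.
\end{enumerate}
If $u$ is uniform on the unit sphere, then for every fixed $\W$,
\[
P\left[\Theta_\W(u)<\alpha\right]\le\alpha ,
\]
with equality if and only if $\W$ is a point mass.}

\medskip
Condition (i) is uniform in $N$ and $k$. Condition (ii) can be checked directly and also covers larger $k$. For each $k\le N-3$ it holds at all sufficiently small levels, because then $f(1)=0$.

\section{RAPTT at the Nominal Cutoff}\label{s3}

Consider the test
\begin{equation}\label{test}
\phi=\begin{cases}1&\mbox{if }\bar\theta<\alpha,\\0&\mbox{otherwise.}\end{cases}
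\end{equation}

\head{Theorem 2.} {\em Suppose that Assumption~1 holds, that $1\le m\le\infty$, and that (i) or (ii) of Theorem~1 holds with $N=n+1$.
\begin{enumerate}[(a)]
\item $E[\phi\mid{\bf H_0}]\le\alpha$ for every $\Sigma>0$.
\item $\sup_{\Sigma>0}P[\bar\theta<s\mid{\bf H_0}]\ge s$ for every $s\in(0,1)$. Hence \eqref{main} holds, and $\alpha$ is the largest fixed cutoff that has level $\alpha$.
\item Suppose that $m\ge2$, that the $\mathbb R_i$ are independent and identically distributed, and that the column space of $\mathbb R_1$ is not almost surely constant. Then the inequality in (a) is strict for every $\Sigma>0$, and the null distribution of $\bar\theta$ depends on $\Sigma$. If a cutoff $s$ gives null rejection probability $\alpha$ at some $\Sigma_0$, then $s>\alpha$, and its size is at least $s$.
\end{enumerate}}

SLR assume that $\mathbb R_1'\mathbb R_1=I$ and that $\|\delta'\mathbb R_1\|$ is a continuous random variable for $\delta\ne0$. This norm depends only on the column space, which therefore cannot be constant. So part (c) applies to every projection distribution that they allow.

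A rotation calibration in the sense of \citet{Lang} uses the conditional p-value $\pi=P_u[\Theta_\W(u)\le\bar\theta]$, with $\W$ and $\bar\theta$ held fixed. Theorem~1 at levels just above $\bar\theta$ gives the following bound, which holds for each data set.

\head{Corollary 1.} {\em If $k\le(n+1)/2$ and $\bar\theta<0.05$, then $\pi\le\bar\theta$.}

\medskip
Thus the rotation test rejects whenever \eqref{test} does. The power guarantees below apply to both tests. Let
\[
\Lambda=\frac{n_1n_2}{n_1+n_2}(\mu_1-\mu_2)'\mathbb R_1(\mathbb R_1'\Sigma\mathbb R_1)^{-1}\mathbb R_1'(\mu_1-\mu_2).
\]

\head{Theorem 3.} {\em Suppose that Assumption~1 holds, that the $\mathbb R_i$ are identically distributed, and that $k\le(n+1)/2$. For every $1\le m\le\infty$,
\begin{equation}\label{power}
1-E[\phi]\le\frac1\alpha\left(E\min\left\{1,\frac{12(k+\Lambda)}{\Lambda^2}\right\}+\frac4{n+1}\right).
\end{equation}
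Let $n\to\infty$, with $p$, $k$, $m$ and the parameters varying arbitrarily. Then $E[\phi]\to1$ for every fixed $\alpha\in(0,0.05]$ if and only if $\Lambda/\sqrt k\to\infty$ in probability.}

\medskip
When $k/n$ has a positive limit, this is condition (6) of SLR. Their consistency theorem and that of \citet{S26} require such a limit and a fixed $m$.

\section{On the Conditions}\label{s4}

\subsection{Choice of $k$ and $\mathbb R$}

Condition (i) includes the choice $k=\lfloor n/2\rfloor$ of \citet{LJW}. It also includes the values in the simulations of SLR, namely $k=43$ for $n=98$ and $k=62$ for $n=138$. The projections may be Haar, sparse, coordinate or deterministic. For finite $m$ they may be dependent, and the proof of Theorem~2(a) allows unequal fixed weights.

\subsection{Choice of the Level}

Some restriction on $\alpha$ is needed in Theorem~1. If $N=2k$ and $\W$ gives equal weights to $P$ and $I-P$, then $\Theta_\W\equiv1/2$, and the inequality fails for $\alpha>1/2$. We do not claim that $0.05$ is the largest possible constant.

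Because that constant does not depend on $k$, we can let $k\to\infty$ and obtain a result about general Gaussian tests.

\head{Corollary 2.} {\em Let $Z_1,\ldots,Z_m$ be jointly normal with means zero, variances one and arbitrary correlations. For $\alpha\le0.05$, the average of the one-sided p-values $1-\Phi(Z_i)$ is below $\alpha$ with probability at most $\alpha$.}

\section{Data Analysis}\label{s5}

SLR compared 40 tumor and 22 normal colon tissues on 2000 genes. They reported $\bar\theta=0.0045$ and $0.0046$ for two kinds of projection, and a simulated $5\%$ cutoff of $0.4259$. By Theorem~2(b), the test with that cutoff has size at least $0.4259$.

Their conclusion nevertheless stands under the normal model, provided that $k\le30$; they do not report $k$. By Theorem~2(a), the numbers $0.0045$ and $0.0046$ are themselves valid p-values, whatever the covariance of the genes. We have not recomputed these statistics.

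\section{Conclusion}\label{s6}

For $\alpha\le0.05$ and $k\le(n+1)/2$, the RAPTT statistic can be read as a p-value, and its exact covariance-free critical value is $\alpha$. At a given $\Sigma$ the test \eqref{test} can be very conservative, and calibration by resampling can be much more powerful. Theorem~2(b) shows that no fixed cutoff avoids this loss. In return, the test needs no resampling even at very small levels, and it certifies rejection by the rotation test. We have not determined whether the bound at level $0.05$ holds for all $k>(n+1)/2$.

\section*{Appendix}

Put $a=k/2$, $\nu=N/2$, $b=\nu-a\ge1$, $c=a/\nu$ and $\omega=2k/(k+1)$, so that $t_0=(a+\omega)/(\nu+1)$. Let $\xi\sim\mathrm{Beta}(a,b)$, and let $\varphi$ be the standard normal density. Define
\[
\tau(x)=\frac{x(1-x)}\nu,\quad\sigma^2=\tau(c),\quad\rho=\frac\sigma c,\quad\rho'=\frac\sigma{1-c},\quad\gamma=\rho-\rho'.
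\]
Then $1/\nu=\rho\rho'=\sigma(\rho+\rho')$ and
\[
g(s):=\tau(c+\sigma s)/\sigma^2=1+\gamma s-s^2/\nu .
\]
If $k\le N/2$, then $\rho'\le\rho$ and $0\le\gamma\le\rho$.

The function $M=\tau f$ vanishes at $0$ and $1$ and satisfies $M'=(c-x)f$. Integration and Stirling's formula give
\begin{equation}\label{M}
M(c+\sigma s)=M(c)e^{-I(s)},\quad I(s)=\int_0^s\frac{r\,dr}{g(r)},\qquad
e^{-\frac1{12a}-\frac1{12b}}\le\frac{\sqrt{2\pi}M(c)}\sigma\le1 .
\end{equation}
Let $\zeta(x)=M(x)/\{\sigma\Fb(x)\}=E[(\xi-c)/\sigma\mid\xi>x]$. For $x=c+\sigma s$ with $s\ge0$, integration by parts gives
\[
\zeta(x)^2\le E[(\xi-c)^2/\sigma^2\mid\xi>x]=s\zeta(x)+E[\tau(\xi)/\sigma^2\mid\xi>x]\le(s+\gamma)\zeta(x)+1 .
\]
Therefore
\begin{equation}\label{zeta}
s<\zeta(c+\sigma s)\le\zeta_+(s+\gamma),\qquad\zeta_+(r)=\frac{r+\sqrt{r^2+4}}2=r+\frac1{\zeta_+(r)} .
\end{equation}

For Lipschitz functions on the sphere, write $\Gamma(\psi_1,\psi_2)=\nabla\psi_1\cdot\nabla\psi_2/(2N)$. If $A$ is symmetric with trace $k$ and $y=u'Au$, then the spherical Laplacian of $y$ is $-2N(y-c)$. Hence
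\begin{equation}\label{ibp}
E[(y-c)\psi]=E\,\Gamma(y,\psi),\qquad\Gamma(y,y)=\tau(y)-u'(A-A^2)u/\nu .
\end{equation}

\head{Proof of Lemma 1.} Multiply the stacked data on the left by an $N\times(n_1+n_2)$ matrix whose rows are orthonormal and orthogonal to the vector of ones, with the normalized group contrast as first row. The resulting $N\times p$ matrix $Z$ has first row $z_1'$, where $z_1=\{n_1n_2/(n_1+n_2)\}^{1/2}(\overline X-\overline Y)$, and $Z'Z=z_1z_1'+nS$.

Let $P_i$ be the projection onto the column space of $Z\mathbb R_i$. It has rank $k$ almost surely, and the Sherman--Morrison formula gives $e_1'P_ie_1=T_i^2/(n+T_i^2)$. Take $\W$ to be the empirical measure of $P_1,\ldots,P_m$, or the conditional law of $P_1$ given $Z$ if $m=\infty$.

Under ${\bf H_0}$ the rows of $Z$ are independent $N_p(0,\Sigma)$. So $Z$ is distributed as $OZ$, where $O$ is an independent Haar orthogonal matrix. This replaces each $P_i$ by $OP_iO'$, and we take $u=O'e_1$. \qed

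\medskip
Five further lemmas lead to Theorem~1. Lemmas~2 and~3 treat a single quadratic form. Lemma~2 is a mode bound of the kind used in the majorization papers cited in Section~\ref{s1}.

\head{Lemma 2.} {\em Let $\Xi=\epsilon Z_0+\sum_jc_jG_j$ be a finite sum of independent terms, where $Z_0\sim N(0,1)$, $G_j\sim\mathrm{Gamma}(s_j,1)$, $\epsilon\ge0$, and $c_j\ge-r$ for some $r\ge0$. Then the distribution function of $\Xi$ is concave on $(E\Xi+r,\infty)$.}

\head{Proof.} By taking weak limits we may assume that $\epsilon>0$. The law of $\Xi$ is self-decomposable, and every self-decomposable law is unimodal \citep{Ya}. Let $q$ be its density. Let $q_j$ be the density of $\Xi+c_j\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. Characteristic functions show that
\[
q=q_j+c_jq_j',\qquad xq=\sum_js_jc_jq_j-\epsilon^2q' .
\]
Differentiating the second identity gives $q+xq'=\sum_js_j(q-q_j)-\epsilon^2q''$.

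At the mode $x_0$ we have $q'=0$, $q''\le0$ and $q_j\le q$. So the numbers $\pi_j=s_j\{1-q_j(x_0)/q(x_0)\}$ are nonnegative and sum to at most one. The second identity now gives $x_0=E\Xi-\sum_j\pi_jc_j\le E\Xi+r$. \qed

\head{Lemma 3.} {\em Let $A$ be symmetric with trace $k$ and eigenvalues $\lambda_j\in[0,1]$. If $t_0\le t<1$, then $P[u'Au>t]\le\Fb(t)$. The inequality is strict unless $A$ is a projection.}

\head{Proof.} Let $G_1,\ldots,G_N$ be independent $\mathrm{Gamma}(1/2,1)$ variables. Put $c_j=\lambda_j-t$, $\Xi=\epsilon Z_0+\sum_jc_jG_j$ and $\Psi_\epsilon(\lambda)=P[\Xi>0]$. As $\epsilon\downarrow0$, $\Psi_\epsilon(\lambda)\to P[u'Au>t]$.

Let $q_{ij}$ be the density of $\Xi+c_i\mathcal E+c_j\mathcal E'$, with two independent exponentials. In the notation of Lemma~2, $\partial_i\Psi_\epsilon=q_i(0)/2$ and $q_i=q_{ij}+c_jq_{ij}'$. Hence
\begin{equation}\label{schur}
(\partial_i-\partial_j)\Psi_\epsilon=-\tfrac12(\lambda_i-\lambda_j)\,q_{ij}'(0).
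\end{equation}
The mean of $q_{ij}$ is $a+\lambda_i+\lambda_j-(\nu+2)t$. By Lemma~2 with $r=t$, we have $q_{ij}'(0)\le0$ whenever $\lambda_i+\lambda_j\le\omega$.

Suppose that some eigenvalues lie in $(0,1)$. Their sum is an integer $l\le k$, and there are at least $l+1$ of them. So the two smallest have sum at most $2l/(l+1)\le\omega$. Move these two apart, keeping their sum fixed, until one reaches $0$ or $1$. By \eqref{schur}, $\Psi_\epsilon$ does not decrease. After finitely many moves we reach a projection, and letting $\epsilon\downarrow0$ proves the inequality.

The last move ends at $(\lambda_i,\lambda_j)=(1,0)$. There, for $\epsilon=0$, $q_{ij}$ is the density of $G(\xi'-t)$, with independent $G\sim\mathrm{Gamma}(\nu+2,1)$ and $\xi'\sim\mathrm{Beta}(a+1,b+1)$. Thus $q_{ij}'(0)$ is $EG^{-2}$ times the slope of the density of $\xi'$ at $t$. This is negative, since the mode of $\xi'$ is $c<t$. Near this point the characteristic function of $q_{ij}$ decays uniformly with exponent $\nu+2$, so $q_{ij}'(0)$ is continuous in $(\lambda,\epsilon)$. The last move therefore increases $\Psi_\epsilon$ by an amount that stays bounded away from zero as $\epsilon\downarrow0$. \qed

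\head{Lemma 4.} {\em If $k\le N/2$, then $\Fb(t_0)>0.05$.}

\head{Proof.} We have $b\ge a$ and $\omega(\omega-1)\le a/2$; the latter is equivalent to $(k-3)^2\ge0$. Since $(1-x/b)^b$ increases with $b$,
\begin{align*}
\frac{M(t_0)}{M(c)}&=\Big(1+\frac\omega a\Big)^a\Big(1-\frac{\omega-1}b\Big)^b\Big(1+\frac1\nu\Big)^{-\nu}\\
&\ge\frac1e\Big(1+\frac1a-\frac{\omega(\omega-1)}{a^2}\Big)^a\ge\frac1e\Big(1+\frac1{2a}\Big)^a\ge\frac{\sqrt2}e .
\end{align*}
With $s_0=(t_0-c)/\sigma>0$,
\[
s_0+\gamma\le\frac{\omega+1-3c}{\sqrt{a(1-c)}}\le\frac{\omega+1}{\sqrt a}\le2\sqrt2 .
\]
Now \eqref{M} and \eqref{zeta}, with $a\ge1/2$ and $b\ge1$, give $\Fb(t_0)\ge e^{-5/4}/\{\sqrt\pi(\sqrt2+\sqrt3)\}>0.051$. \qed

\medskip
It remains to prepare for the case in which (i) holds but (ii) does not. In Lemmas~5 and~6 we assume that
\begin{equation}\label{hard}
k\le N/2,\qquad\alpha=\Fb(t)\le0.05,\qquad tf(t)>1-\alpha ,
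\end{equation}
and we put
\[
z=\frac{t-c}\sigma,\qquad v=7\sigma f(t),\qquad L=\frac{0.99-\alpha}{f(t)},\qquad x_*=t-L .
\]

\head{Lemma 5.} {\em Under \eqref{hard} the following hold.
\begin{enumerate}[(a)]
\item $z>1.5$, $v\le1$, $L\ge6.5\sigma$, $0<x_*<c$, $\rho<0.2$, $\nu>25$ and $a>12.5$.
\item $F(x_*)\le3\cdot10^{-7}v^{25}$ and $E(x_*-\xi)_+\le6\cdot10^{-8}v^{25}\sigma$.
\item $\tau(t)\ge0.9v\sigma^2$, $\zeta(t)\le z+0.7$ and $\alpha\ge v^3/20$.
\end{enumerate}}

\head{Proof.} {\it Step 1: $a\ge7.5$ and $\rho<0.27$.} If $a\le1$, then $f$ is nonincreasing and $tf(t)\le F(t)$, contrary to \eqref{hard}. So $b\ge a\ge3/2$.

It follows that $\alpha\ge f(t)(1-t)/b$. With \eqref{hard} this gives $1-t<b/(19+b)$, and hence
\[
tf(t)\le\{b/(19+b)\}^{b-1}/B(b,b).
\]
For $b=3/2$, $2$ and $5/2$ the right side is below $0.7$. Hence $b\ge3$.

The variable $V=(b-1)\xi/(1-\xi)-a$ has mean zero and variance $a(\nu-1)/(b-2)$, and $tf(t)=E[V;\xi>t]$. By the Cauchy--Schwarz inequality, $(1-\alpha)^2<\alpha(1-\alpha)\mathrm{Var}\,V$. Thus
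\[
19<\mathrm{Var}\,V=a\{1+(a+1)/(b-2)\}.
\]
The right side is at most $15$ if $a\le3$. If $3\le a\le7$, it is at most $a(2a-1)/(a-2)\le18.2$. So $b\ge a\ge7.5$ and $\nu\ge15$. Also $\rho^{-2}=a\nu/b>19(b-2)/b>13.9$.

\smallskip
{\it Step 2: the point $t_1=c+1.5\sigma$.} Since $g(s)\ge1-s^2/15$, \eqref{M} and \eqref{zeta} give
\[
\Fb(t_1)\ge\frac{e^{-1/45}\,0.85^{7.5}}{\sqrt{2\pi}\,\zeta_+(1.77)}>0.051 .
\]
So $z>1.5$. Next, $1/g\ge2-g$ gives
\[
I(1.5)+\log g(1.5)\ge\frac98-\frac98\gamma+\frac{81}{64\nu}+\log\Big(1+\frac32\gamma-\frac9{4\nu}\Big).
\]
The right side is concave in $(\gamma,1/\nu)\in[0,0.27]\times[0,1/15]$, and it exceeds $1.04$ at all four corners. Hence $\sigma f(t_1)\le e^{-1.04}/\sqrt{2\pi}<1/7$.

The logarithmic derivative of $sf(c+\sigma s)$ is $\{1-s^2(1-1/\nu)\}/\{sg(s)\}$, which is negative for $s\ge1.5$. Therefore $v\le1$ and $z\le1.5/v$.

\smallskip
{\it Step 3: parts (a) and (b).} We have $L\ge6.58\sigma/v$, so $w:=(c-x_*)/\sigma\ge5/v$. Also $x_*>0$ by \eqref{hard}. Thus $\rho<0.2$, $\nu\ge\rho^{-2}>25$ and $a=(1-c)\rho^{-2}>12.5$.

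For $s>0$ we have $g(-s)\le1$, so $F(c-\sigma s)\le M(c-\sigma s)/(\sigma s)\le\varphi(s)/s$. Hence $F(x_*)\le\varphi(w)/w$ and $E(x_*-\xi)_+\le\sigma\varphi(w)/w^2$. Part (b) follows from $\varphi(5/v)\le\varphi(5)v^{25}$ and $\varphi(5)<1.5\cdot10^{-6}$.

\smallskip
{\it Step 4: part (c).} Since $b\ge a$ and $t>c$, we have $f(t)/f(c)\le\{\tau(t)/\sigma^2\}^{a-1}$. Since $\sigma f(c)\le0.4$, this gives
\[
\tau(t)/\sigma^2\ge(v/2.8)^{1/11.5}\ge0.9v .
\]
By \eqref{zeta} and $\zeta_+(1.5)=2$, we have $\zeta(t)\le z+0.7\le2.2/v$. Finally, $\alpha=\tau(t)f(t)/\{\sigma\zeta(t)\}\ge0.9v^3/15.4$. \qed

\medskip
We now solve the Stein equation. Let $H=F/M$ and $K=\Fb/M$. A change of variables gives
\[
H(x)=\nu\int_0^1\frac{(1-r)^{a-1}}{(1-xr)^{\nu}}\,dr,\qquad
K(x)=\nu\int_0^1\frac{(1-r)^{b-1}}{\{1-(1-x)r\}^{\nu}}\,dr .
\]
So $H'$ is positive, increasing and log-convex, while $K$ is decreasing and convex. Define
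\[
h=\alpha H\ \mbox{ on }[0,t],\qquad h=(1-\alpha)K\ \mbox{ on }(t,1],\qquad h=h(1)=\frac{1-\alpha}{1-c}\ \mbox{ on }(1,\infty).
\]
The function $h$ is Lipschitz, and we let $h'$ denote its left derivative. From $M'=(c-x)f$,
\begin{equation}\label{stein}
(x-c)h(x)-\tau(x)h'(x)\ge1\{x>t\}-\alpha\qquad(x\ge0),
\end{equation}
with equality on $[0,1]$. At $t$, the derivative $h'$ drops by $1/\tau(t)$, from a positive value to a negative one. Elsewhere it is nondecreasing, and it vanishes beyond $1$. Consequently,
\begin{equation}\label{hb}
0<h\le h(t)=\frac{1-\alpha}{\sigma\zeta(t)}\le\frac1{1.5\sigma},\qquad|h'|\le\frac1{\tau(t)},\qquad
h'(x)+\frac{1\{x>t\}}{\tau(t)}\ \mbox{is nondecreasing}.
\end{equation}

Let $Q_j$ be the law with density $Nu_j^2$ relative to the uniform law on the sphere, and let $E_j$ denote its expectation.

\head{Lemma 6.} {\em Assume \eqref{hard}. Let $A$ be diagonal with trace $k$ and distinct entries $\lambda_l\in[0,1]$, and let $y=u'Au$. Under each $Q_j$, the density $q$ of $y$ is nonincreasing on $[c+0.4\sigma,\infty)$, and
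\[
E_jh'(y)\ge\frac{\alpha}{10\sigma^2}.
\]}

\head{Proof.} {\it Step 1: the density.} The critical points of $y$ on the sphere are nondegenerate. By stationary phase, its characteristic function under $Q_j$ decays with exponent $(N-1)/2>2$. So $q$ has a bounded continuous derivative.

Let $G\sim\mathrm{Gamma}(\nu+1,1)$ be independent of $y$. Under $Q_j$, the variable $G(y-x)$ is distributed as $\sum_l(\lambda_l-x)G_l$, where $G_j$ has shape $3/2$ and the others have shape $1/2$. Its mean is $a+\lambda_j-(\nu+1)x$, and its density has slope $q'(x)EG^{-2}$ at zero. Lemma~2 with $r=x$ gives $q'(x)\le0$ for $x\ge c+1/\nu$. Since $1/\nu=\sigma(\rho+\rho')\le0.4\sigma$, the first claim follows.

\smallskip
{\it Step 2: two moment bounds.} Under $Q_j$, $y$ is distributed as a quadratic form in a uniform unit vector with $N+2$ coordinates, with $\lambda_j$ appearing three times. Its mean $\bar y=c+(\lambda_j-c)/(\nu+1)$ is within $\rho\sigma\le0.2\sigma$ of $c$. Applying \eqref{ibp} in dimension $N+2$ gives
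\[
E_j[(y-\bar y)\chi(y)]\le E_j[\tau(y)\chi'(y)]
\]
for every nondecreasing Lipschitz $\chi$.

Taking $\chi(y)=y$ shows that the variance is at most $\tau(\bar y)\le1.04\sigma^2$. Hence $E_j(c-y)_+\le(\sqrt{1.08}+0.2)\sigma/2$. Letting $\chi$ tend to the indicator of $(t,\infty)$ gives $(t-\bar y)Q_j[y>t]\le\tau(t)q(t)$. Thus
\begin{equation}\label{mills}
E_j(c-y)_+\le0.62\sigma,\qquad Q_j[y>t]\le\frac{\tau(t)q(t)}{\sigma(z-0.2)} .
\end{equation}

{\it Step 3: values of $H$.} We have $\sigma H=\sigma/M-1/\zeta$. Also $I(0.4)\le0.0806$, and $I(1.5)\ge\int_0^{1.5}s(1+0.2s)^{-1}ds>0.9408$. So \eqref{M} and \eqref{zeta} give
\begin{align*}
\sigma H(c)&\le\sqrt{2\pi}\,e^{1/75}-1/\zeta_+(0.2)<1.64,\\
\sigma H(c+0.4\sigma)&\le\sqrt{2\pi}\,e^{1/75+0.0806}-1/\zeta_+(0.6)<2.01,\\
\sigma H(c+1.5\sigma)&\ge\sqrt{2\pi}\,e^{0.9408}-2/3>5.75 .
\end{align*}
The equation $\tau H'=1+(x-c)H$ gives $H'(c)=\sigma^{-2}$. Differentiating it gives $H''(c)/H'(c)\le H(c)\le1.64/\sigma$. Since $H'$ is increasing and log-convex, it follows that on $[0,t]$
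\[
h'(x)\ge\psi(x):=0.3\,\alpha\sigma^{-2}\exp\{-1.64(c-x)_+/\sigma\}.
\]
By Jensen's inequality and \eqref{mills}, $E_j\psi(y)\ge0.3e^{-1.0168}\alpha\sigma^{-2}>0.1\,\alpha\sigma^{-2}$.

\smallskip
{\it Step 4: $E_j(h'-\psi)(y)\ge0$.} Discard the nonnegative contribution from $[0,c+0.4\sigma]$. On $[c+0.4\sigma,t]$ use $q\ge q(t)$, and beyond $t$ use \eqref{mills}. This gives the lower bound
\[
q(t)\left[h(t)-h(c+0.4\sigma)-\frac{0.3\alpha(z-0.4)}\sigma-\frac{\{|h'(t+)|+0.3\alpha\sigma^{-2}\}\tau(t)}{\sigma(z-0.2)}\right].
\]
By \eqref{stein} and Lemma~5(c),
\[
\tau(t)|h'(t+)|=\sigma h(t)\{\zeta(t)-z\}\le0.7\sigma h(t).
\]
Also $\tau(t)/\sigma^2\le1+0.2z\le z-0.2$. So the bracket is at least
\[
\frac\alpha\sigma\Big\{\frac6{13}\sigma H(t)-2.01-0.3(z+0.6)\Big\}.
\]
Since $H'\ge\sigma^{-2}$ beyond $c$, we have $\sigma H(t)\ge5.75+(z-1.5)$. The expression in braces is therefore at least $0.013+(6/13-0.3)(z-1.5)>0$. \qed

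\head{Proof of Theorem 1.} If $\W$ is a point mass, then $\Theta_\W(u)$ is uniform. In general, write $\av\cdot$ for the average over $P\sim\W$, and put
\[
x_P=u'Pu,\qquad A=\av P,\qquad y=u'Au=\av{x_P}.
\]
Each $x_P$ is distributed as $\xi$. Since $\av{(P-A)^2}=A-A^2$, the matrix $A$ is a projection only when $\W$ is a point mass.

Let $\ell(x)=\alpha-f(t)(x-t)$ be the tangent to $\Fb$ at $t$. Suppose that $t$ is at least a mode of $f$. Then $\Fb-\ell$ first increases, then decreases to its value zero at $t$, and then increases; some of these stages may be trivial. So for $x_0\in[0,t]$,
\begin{equation}\label{tan}
\Fb(x_0)\ge\ell(x_0)\quad\Longrightarrow\quad\Fb(x)\ge\ell(x\vee x_0)\ \mbox{ for all }x\in[0,1].
\end{equation}

{\it Case 1: condition (ii) holds.} Since $tf(t)\le F(t)$, the density $f$ is not strictly increasing on $[0,t]$. So $t$ is at least a mode. Also $\ell(0)\le1$, so \eqref{tan} applies with $x_0=0$. Thus $\Theta_\W\ge\ell(y)$, and $\Theta_\W<\alpha$ implies $y>t$. Lemma~3 completes this case.

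\smallskip
{\it Case 2: condition (i) holds and (ii) fails.} By Lemma~4, \eqref{hard} holds. Put
\[
D=u'(A-A^2)u/\nu,\qquad\bar D=ED=\tr(A-A^2)/(N\nu).
\]
We prove the stronger bound
\begin{equation}\label{stab}
P[\Theta_\W<\alpha]\le\alpha-\frac{\alpha\bar D}{20\sigma^2}.
\end{equation}
We may assume that $A$ is diagonal with distinct entries. Indeed, we can diagonalize $A$ and mix into $\W$, with total weight $\epsilon$, coordinate projections that separate the entries. This changes $\Theta_\W$ by at most $\epsilon$, and \eqref{stab} passes to the limit by Fatou's lemma.

\smallskip
{\it Step 1: a corrected quadratic form.} Define
\[
C=1.06\,\av{(y\wedge t-x_P-L)_+},\qquad\tilde y=y+C .
\]
We claim that $\Theta_\W<\alpha$ implies $\tilde y>t$. This is clear if $y>t$, so let $\eta=t-y\ge0$.

By Lemma~5, $t>c$ is beyond the mode, and $\Fb(x_*)\ge0.99=\ell(x_*)$. So \eqref{tan} applies with $x_0=x_*$, and $\Theta_\W<\alpha$ gives $\av{x_P\vee x_*}>t$. That is, $\eta<\av{(x_*-x_P)_+}$. Moreover, the set of $P$ with $x_P<x_*$ has $\W$-measure at most $\alpha/0.99\le5/99$. Since $x_*-x_P=y-x_P-L+\eta$,
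\[
\eta<\av{(y-x_P-L)_+}+5\eta/99 .
\]
As $99/94<1.06$, this gives $\eta<C$, and the claim follows.

\smallskip
{\it Step 2: the Stein identity.} Apply \eqref{stein} at $\tilde y$, and \eqref{ibp} with $\psi=h(\tilde y)$. The chain rule holds almost everywhere, because $\nabla\tilde y$ vanishes almost everywhere on each level set of $\tilde y$. We obtain
\begin{equation}\label{split}
P[\tilde y>t]-\alpha\le J-E[Dh'(\tilde y)],
\end{equation}
where
\[
J=E\left[Ch(\tilde y)+h'(\tilde y)\{\tau(y)-\tau(\tilde y)+\Gamma(y,C)\}\right].
\]
Both terms in \eqref{split} must be compared with $\bar D$, which may be arbitrarily small.

\smallskip
{\it Step 3: the term $J$.} Let $d_P=y-x_P=u'(A-P)u$ and $U=\av{d_P^2\,1\{x_P<x_*\}}$. For a symmetric matrix $B$ with trace zero,
\[
E(u'Bu)^4=\frac{12(\tr B^2)^2+48\,\tr B^4}{N(N+2)(N+4)(N+6)}\le15\Big(\frac{\tr B^2}{N\nu}\Big)^2 .
\]
The Cauchy--Schwarz inequality and Lemma~5(b) therefore give
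\[
EU\le\sqrt{15F(x_*)}\,\bar D\le0.00213\,v^{12}\bar D .
\]

Whenever $y\wedge t-x_P>L$, we have $x_P<x_*<c$ and $d_P>L\ge6.5\sigma$. Since $(d-L)_+\le d^2/(4L)$, it follows that $C\le0.041\,U/\sigma$.

On the same event, $\tau(x_P)\le\sigma^2$ and $\tau(y)\le\sigma^2(1+0.2d_P/\sigma)$. Using $\Gamma(y,y)\le\tau(y)$ and $\Gamma(x_P,x_P)=\tau(x_P)$, we get
\[
|\Gamma(y,y\wedge t-x_P)|\le2\sigma^2(1+0.2d_P/\sigma)\le0.109\,d_P^2 .
\]
Hence $|\Gamma(y,C)|\le0.116\,U$.

If $h'(\tilde y)\ne0$, then $\tilde y\le1$, and so $|\tau(y)-\tau(\tilde y)|\le C/\nu\le0.4\sigma C$. By \eqref{hb} and Lemma~5(c),
\begin{equation}\label{J}
J\le\Big(\frac{0.041}{1.5}+\frac{0.0164+0.116}{0.9v}\Big)\frac{EU}{\sigma^2}\le0.0004\,v^{11}\frac{\bar D}{\sigma^2}.
\end{equation}

{\it Step 4: the term $E[Dh'(\tilde y)]$.} Since $D=\sum_j\lambda_j(1-\lambda_j)u_j^2/\nu$, this term is $\bar D$ times a convex combination of the numbers $E_jh'(\tilde y)$. By \eqref{hb} and Lemma~6,
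\[
E_jh'(\tilde y)\ge\frac\alpha{10\sigma^2}-\frac{Q_j[y\le t<\tilde y]}{\tau(t)} .
\]
For fixed $P$, rotational symmetry in the range and in the kernel of $P$ gives
\[
E[Nu_j^2\mid x_P]=P_{jj}\frac{x_P}c+(1-P_{jj})\frac{1-x_P}{1-c}.
\]
This is at most $2$ when $x_P\le c$. Since $C\le1.06\av{(x_*-x_P)_+}$, Lemma~5(b) gives $E_jC\le1.28\cdot10^{-7}v^{25}\sigma$.

Let $\delta=0.0004\,v^{12}\sigma$. The density of $y$ under $Q_j$ is nonincreasing beyond $c+0.4\sigma$, and $t-\delta>c+1.4\sigma$. So that density is at most $1/\sigma$ on $[t-\delta,t]$. Hence
\[
Q_j[y\le t<\tilde y]\le\delta/\sigma+E_jC/\delta\le0.00072\,v^{12}.
\]
With $\tau(t)\ge0.9v\sigma^2$, this yields
\begin{equation}\label{gain}
E[Dh'(\tilde y)]\ge(0.1\,\alpha-0.0008\,v^{11})\,\bar D/\sigma^2 .
\end{equation}

Finally, $v^{11}\le v^3\le20\alpha$. Substituting \eqref{J} and \eqref{gain} into \eqref{split} gives
\[
P[\tilde y>t]\le\alpha-0.076\,\alpha\bar D/\sigma^2 .
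\]
Together with Step~1, this proves \eqref{stab} and the theorem. \qed

\head{Proof of Theorem 2.} {\it Part (a).} Use Lemma~1, condition on $\W$, and apply Theorem~1.

\smallskip
{\it Part (b).} For each $\mathbb R$ of rank $k$, $\det(B'\mathbb R)$ is a nonzero polynomial in the $p\times k$ matrix $B$. By Fubini's theorem there is a fixed $B$ such that every $B'\mathbb R_i$ is almost surely invertible.

Take $\Sigma=BB'+\epsilon^2I$. The matrix $Z$ of Lemma~1 can then be realized as $Z^{(1)}B'+\epsilon Z^{(2)}$, with independent standard normal matrices. As $\epsilon\downarrow0$, each $P_i$ converges almost surely to the projection $P_0$ onto the column space of $Z^{(1)}$. So each $\theta_i$, and hence $\bar\theta$, converges in $L^1$ to the uniform variable $\Fb(e_1'P_0e_1)$. Therefore $P[\bar\theta<s]\to s$.

\smallskip
{\it Part (c).} With positive probability, $[\mathbb R_1,\mathbb R_2]$ has rank at least $k+1$. On that event, $Z[\mathbb R_1,\mathbb R_2]$ almost surely has rank at least $k+1$, so $P_1\ne P_2$. Thus, with positive probability, $\W$ is not a point mass, and Theorem~1 gives strict inequality.

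The probability $P[\bar\theta<\alpha]$ is then below $\alpha$ for every $\Sigma$ but has supremum $\alpha$, so it depends on $\Sigma$. If $P[\bar\theta<s]=\alpha$ at $\Sigma_0$, then $s>\alpha$, and part (b) applies. \qed

\head{Proof of Theorem 3.} Put $d=N-k\ge\max(k,2)$. Given $\mathbb R_1$, the mean of $\theta_1$ is $P[V_1V_4-V_2V_3\le0]$, for independent $V_1\sim\chi_k^2(\Lambda)$, $V_2\sim\chi^2_k$ and $V_3,V_4\sim\chi_d^2$. The variable $V_1V_4-V_2V_3$ has mean $\Lambda d$ and variance
\[
4(k+\Lambda)(d^2+2d)+2d\{(k+\Lambda)^2+k^2\}.
\]
Chebyshev's inequality gives $E[\theta_1\mid\mathbb R_1]\le12(k+\Lambda)/\Lambda^2+4/N$. Since $E\bar\theta=E\theta_1$, Markov's inequality proves \eqref{power}, and sufficiency follows.

Conversely, consistency at every small level forces $E\theta_1=E\bar\theta\to0$. Fix $r>0$. The law $\chi_k^2(\Lambda)$ is that of the squared norm of a standard normal vector whose coordinates are shifted by independent symmetric signs times $\sqrt{\Lambda/k}$. The likelihood ratio of this mixture has null second moment $\cosh^k(\Lambda/k)\le e^{\Lambda^2/(2k)}$.

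On the event $\Lambda\le r\sqrt k$, the Cauchy--Schwarz inequality therefore gives $P[\theta_1\le s\mid\mathbb R_1]\le\sqrt s\,e^{r^2/4}$. Taking $s=e^{-r^2/2}/4$ shows that $E\theta_1\ge(s/2)P[\Lambda\le r\sqrt k]$. So this probability tends to zero. \qed

\head{Proof of Corollary 2.} Write $Z_i=\sum_{j=1}^mv_{ij}Z_j^0$, where the $Z_j^0$ are independent standard normal variables and $\sum_jv_{ij}^2=1$. For $N=2^r$ with $r\ge\max(m,2)$, let
\[
B_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{2^{r-j}},\qquad j=1,\ldots,m .
\]
These symmetric matrices anticommute, have trace zero, and square to $I$. So $P_i=(I+\sum_jv_{ij}B_j)/2$ is a projection of rank $N/2$.

As $N\to\infty$, the vector $\sqrt{N/2}\,(u'B_ju)_{j\le m}$ converges in distribution to $N_m(0,I)$, by the Cram\'er--Wold device. Hence $(\Fb(u'P_iu))_{i\le m}$ converges in distribution to $(1-\Phi(Z_i))_{i\le m}$. Apply Theorem~1(i) and the portmanteau theorem for open sets. \qed

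\end{document}
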